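# Online Control with Sampled Predictions: Fast Algorithms and the Minimum-Phase Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider online convex optimization in which the switching cost is the control effort of any number of copies of a linear plant, and predictions are samples of an arbitrarily dependent cost process. For every plant whose inputs act without delay, we determine whether a fast algorithm can match the best online policy. Suppose the plant is square and minimum phase, and the logarithmic derivative of its transfer matrix has only simple poles on the unit circle. Then our algorithm, Receding Horizon Multigrid (RHMG), is $(1+\epsilon)$-optimal with a number of samples and proximal steps polynomial in $1/\epsilon$ and the horizon $T$. For every other plant, any algorithm needs $\exp(T^{\Omega(1)})$ samples to come within a factor of two. For scalar plants, the dividing line is exactly the minimum-phase property.**

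## I. Introduction

In online convex optimization with switching costs, a decision maker pays a convex cost $f_t(x_t)$ at each of $T$ stages and also pays for changing $x_t$. Li, Qu and Li [1] studied quadratic switching costs with an exact prediction window. They found that, in the worst case, a few gradient steps per stage use the predictions almost as well as unlimited computation. They left open the extension to imperfect predictions and to fast model predictive control (MPC). That extension brings in two features.

*Dynamics:* The quadratic switching cost is the control effort of an integrator. Other plants couple the stages in more complicated ways [2], [3].

*Uncertain prediction:* A forecast is often a simulator of possible futures, and later decisions can react to later observations. Regret bounds in terms of forecast error [4] do not tell us whether an algorithm uses such a forecast as well as possible. For that, the benchmark must be the best online policy for the given process.

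Finding this policy is a multistage stochastic program. General methods take time exponential in the horizon [5], [6] or in a power of the inverse accuracy [7], [8]. We ask for which plants this cost can be avoided.

*Contribution of this paper:* We prove a dichotomy, governed by an algebraic condition on the transfer matrix that we call regularity.

- For a regular plant, RHMG approximates the best online policy with $\mathrm{poly}(T,1/\epsilon)$ work (Theorem 1). It needs no independence, Markov or mixing assumption. The costs $f_t$ may be nonsmooth, merely convex, and include hard constraints. If they are strongly convex, the work per stage is bounded independently of $T$.
- For every irregular plant, a factor-two approximation requires $\exp(T^{\Omega(1)})$ samples, even with unlimited computation (Theorem 2).

Unstable poles turn out to be harmless. Unstable zeros and underactuation cause exponential complexity, and they are also the classical obstructions to perfect regulation [9]. Multivariable plants have exactly one further obstruction, of which a Jordan block on the unit circle is the simplest example.

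### A. Notations

We write $[T]=\{1,\dots,T\}$ and $|\cdot|$ for the Euclidean norm. Sequences are indexed by $\mathbb Z$. We set $|x|_2^2=\sum_t|x_t|^2$ and $\|x\|^2=\mathbb E|x|_2^2$, and $\langle\cdot,\cdot\rangle$ is the inner product of $\|\cdot\|$. The variable $z$ denotes the delay, $(zx)_t=x_{t-1}$, and $D=1-z$. Constants $C,C_0,C_1,\dots$ depend only on the plant and on the number $\kappa$ below. The value of $C$ may change from line to line.

## II. Problem Formulation

A *plant* is a real rational matrix $G(z)$ with no pole at $0$. We assume that $G(0)$ is injective, so that inputs act without delay. We also assume that no nonzero constant row vector annihilates $G(z)$, which can be arranged by deleting redundant outputs. The decision maker runs $n$ copies of the plant from rest, with input $u$ and output $x=Gu$. All filters act copy by copy.

The environment is a process $\xi_1,\dots,\xi_T$ with standard Borel values and an arbitrary law. Its history up to time $t$ measurably determines two costs, which may couple all the copies:

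i) an output cost $f_t$ with values in $[0,\infty]$, which is closed, proper and $\alpha$-strongly convex, where $\alpha=0$ is allowed;

ii) a control cost $g_t$, which is $1$-strongly convex with $\kappa$-Lipschitz gradient, and for which $g_t(0)$ and $|\nabla g_t(0)|^2$ are integrable.

For $t>T$ we put $g_t=\frac12|\cdot|^2$. A *policy* chooses $u_t$ from the history up to $t$, possibly at random. Its cost is

$$J=\mathbb E\Big[\sum_{t=1}^Tf_t(x_t)+\sum_{t\ge1}g_t(u_t)\Big],\qquad\text{subject to } x_t=0\text{ for }t>T. \tag{1}$$

The return to rest plays the role of the terminal constraint in MPC. An observed input disturbance is modeled by translating $g_t$. We assume that some policy has finite cost.

The algorithm does not know the law of $\xi$. One *sample* is an independent draw of the next observation after a given real or simulated history. At any such history, the algorithm may also evaluate $\nabla g_t$ or a proximal map of $f_t$. An exact prediction window is the special case in which $\xi_t$ contains the next few costs.

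**Definition 1.** *A plant is* regular *if*

*(R1) $G$ is square and $\Phi=G^{-1}$ has no pole in $|z|\le1$ (minimum phase), and*

*(R2) $\Phi\,\frac{dG}{dz}$ has at most simple poles on $|z|=1$.*

Under (R1) we write $\Phi=P/q$, where $P$ is a matrix polynomial and $q$ is a scalar polynomial with no zero in $|z|\le1$. We then regard $J$ as a function of $x$, with $u=\Phi x$.

The next lemma, proved in Appendix A, splits a regular plant into oscillating chains of integrators and a well-conditioned remainder. Let $m-2$ be the largest order of a pole of $G$ on the unit circle, with $m=2$ if there is none.

**Lemma 1.** *A regular plant has finitely many* modes *$a$. Each consists of a complex number $\omega_a$ with $|\omega_a|=1$, an integer $1\le\nu_a\le m-2$, a complex orthogonal projection $\Pi_a$ and a scalar polynomial $\varphi_a$. For finitely supported $h$ and $y$, with $y$ real, the following hold.*

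*(a) $|\Phi(\omega_a^t\Pi_ah_t)|_2\le C|D^{\nu_a}h|_2$.*

*(b) Put $y^a_t=\omega_a^{-t}(\Pi_a\varphi_a(z)y)_t$ and $y^\circ_t=y_t-\operatorname{Re}\sum_a\omega_a^ty_t^a$. Then $|y^a|_2\le C|y|_2$, and both $|D^{\nu_a}y^a|_2$ and $|y^\circ|_2$ are at most $C|\Phi y|_2$.*

*(c) If $y$ is supported on $[T]$, then $|y|_2\le CT^m|\Phi y|_2$.*

**Example 1.** *(Switching costs.)* The model of [1] has $G=1/(\sqrt\beta(1-z))$ and $g_t=\frac12|\cdot|^2$. Its free endpoint is recovered within a factor $1+\epsilon$ by appending $\lceil T/\epsilon\rceil$ stages with $f_t=0$.

For scalar plants, (R2) always holds. Hence penalties on acceleration, on jerk, or on any scalar combination $\sum_sP_sx_{t-s}$ with $P_0\ne0$ are regular. The plants $2-z$ and $1-2z$ have the same gain at every frequency, but only the first is regular.

**Example 2.** *(State costs.)* Let $x_t=Ax_{t-1}+Bu_t$ be controllable, with $B$ injective. For square $B$ we have $\Phi\frac{dG}{dz}=B^{-1}A(I-zA)^{-1}B$. So the plant is regular exactly when $B$ is square and the eigenvalues of $A$ on the unit circle are semisimple.

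### A. Performance Metrics

Let $J^*$ be the optimal value of (1) over all policies. The excess $J-J^*$ equals the algorithm's expected dynamic regret minus the smallest expected dynamic regret attainable on the same process. It therefore measures what could be gained from unlimited sampling and computation. We also consider the ratio $J/J^*$.

By Jensen's inequality, randomization does not lower $J^*$. For a regular plant, $J$ is lower semicontinuous and strongly convex on adapted square-integrable outputs. It has a minimizer $x^*$, with input $u^*$, and every policy satisfies

$$J(x)-J^*\ge\tfrac12\|x-x^*\|_E^2,\qquad\text{where }\|y\|_E^2:=\|\Phi y\|^2+\alpha\|y\|^2. \tag{2}$$

## III. Classic Approaches

### A. Scenario Trees

Sample average approximation [5] and dynamic stochastic approximation [6] branch at every stage, so their work is exponential in $T$. Stochastic MPC truncates the tree. For linear-quadratic problems its loss decays exponentially with the depth [10], but the tree grows exponentially too. Stochastic dual dynamic programming can be polynomial in $T$ [11], under stagewise independence and with exponential dependence on dimension. An accuracy exponent independent of $T$ is pursued in [12] for a related compositional model.

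### B. Gradient Methods Run Online

The method of [1] runs an offline iteration and computes each entry only when it is needed. Zhang and Jaillet [7] and Cetin, Chen and Goldberg [8] use this principle in the space of policies. For total error $\epsilon T$, the bound in [7] is $O(T\min\{e^{O(1/\epsilon^2)},O(1/\epsilon)^{2T}\})$.

Each iteration must simulate the previous one, so the work multiplies from one iteration to the next. We keep this principle, but construct an iteration that reduces the error by a constant factor and multiplies the work by only a constant.

## IV. Fast Algorithm

In this section and the next, $G$ is regular. RHMG corrects a policy at all time scales. A correction that lasts about $2^j$ stages is planned about $2^j$ stages ahead, and is revised at finer scales as observations arrive.

We borrow from multilevel preconditioning [13], partitions of unity [14], constraint decomposition [15], nested stochastic approximation [6], and multilevel sampling [16], [17].

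### A. Cells and Plans

A *cell* is a pair $c=(j,i)$ with *level* $0\le j\le L$ and $i\in\mathbb Z$. Its *decision time* is $b(c)=(i-1)2^j+1$. If $j\ge1$, its *children* are the cells $c'=(j-1,2i+s)$ for $0\le s\le m$, with weights $w_{cc'}=2^{1-m}\binom ms$. Thus $b(c')-b(c)=(s+1)2^{j-1}$. The weights leaving a cell sum to $2$, and those entering a cell sum to $1$.

The weight of a descending path is the product of its edge weights. Let $\chi_c(t)$ be the total weight of the paths from $c$ to $(0,t)$. It is the coefficient of $z^{t-i2^j}$ in $2^jB_j(z)$, where

$$B_j(z)=\Big(2^{-j}\sum_{s=0}^{2^j-1}z^s\Big)^m.$$

In particular,

$$\chi_c(t)>0\quad\Longrightarrow\quad 2^j-1\le t-b(c)\le(m+1)(2^j-1). \tag{3}$$

A *plan* $p$ assigns to each mode $a$ a complex vector polynomial $p_a(t)$ of degree at most $\nu_a$. Plans form a real vector space. The value of $p$ at time $t$ and its norm at a level-$j$ cell are

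$$p[t]=\operatorname{Re}\sum_a\omega_a^t\Pi_ap_a(t),\qquad |p|_c^2=(\#\text{modes})\sum_a\sum_{r=0}^{\nu_a}2^{j(1+2r-2\nu_a)}|D^rp_a(b(c))|^2 .$$

Note that $|p[t]|\le|p|_{(0,t)}$. The following lemma, proved in Appendix B, says that these norms capture the control effort with no loss in the number of levels, even though plans are made in advance.

**Lemma 2.** *(a) If $c'$ is a child of $c$, then $|p|_{c'}^2\le C_0|p|_c^2$.*

*(b) For a finitely supported sequence $e$ and finitely many plans $e_c$, the sequence $d_t=e_t+\sum_c\chi_c(t)e_c[t]$ satisfies*

$$|\Phi d|_2^2\le C_1\Big(|e|_2^2+\sum_c|e_c|_c^2\Big).$$

*(c) For finitely supported real $y$, there are plans $y_c$, each a fixed linear function of $(y_t)_{t\le b(c)}$, such that $y_t=y_{(0,t)}[t]+y_t^\circ$ and*

$$|y^\circ|_2^2+\sum_{c}\sum_{c'\text{ child of }c}|y_{c'}-y_c|_{c'}^2+\sum_{c\text{ of level }L}|y_c|_c^2\le C\big(|\Phi y|_2^2+4^{-L}|y|_2^2\big).$$

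Fix $\lambda=2\kappa C_1$ and $N=\lceil8C_0\rceil$. Put $\|p\|_c=\sqrt\lambda\,|p|_c$. For a linear form $\ell$ on plans, $\|\ell\|_c$ denotes the dual norm.

### B. One Correction

Suppose we can simulate a process whose history at time $t\in[T]$ determines a closed convex function $\phi_t$. At other times, observations are trivial and $\phi_t$ is the convex indicator of $\{0\}$. We call a real or simulated history a *node*.

A *tree for $c$* is rooted at a node of time $b(c)$. At level $0$ it is just that node. At a higher level it contains, for each $s\in[N]$ and each child $c'$, an independent continuation up to time $b(c')$ followed by a tree for $c'$. It also contains an independent uniform index $s_*\in[N]$.

Algorithm 1 revises a plan by the follow-the-regularized-leader rule [18].

> **Algorithm 1** Refine$(c,\text{tree},p)$
>
> **if** $c=(0,t)$ **then**
> - $o\leftarrow\arg\min_o\ \phi_t(o)+\frac\lambda2|o-p[t]|^2$, and $v\leftarrow\lambda(p[t]-o)$.
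> - Return $o$ and the linear form $\ell(\tilde p)=v^\top\tilde p[t]$.
>
> **else for** $s=1,\dots,N$ **do**
> - $p^s\leftarrow\arg\min_{\tilde p}\ \sum_{s'<s}\ell^{s'}(\tilde p)+\frac{N+s}2\|\tilde p-p\|_c^2$.
> - For each child $c'$, run Refine on its $s$th subtree with input $p^s$. Let $\ell^s_{c'}$ be the form returned.
> - $\ell^s\leftarrow\sum_{c'}w_{cc'}\ell^s_{c'}$.
>
> Return the plan $p^{s_*}$ and the form $\ell=\frac1N\sum_s\ell^s$.

Along a history, attach an independent tree for each cell $c$ at time $b(c)$. A *top cell* is a level-$L$ cell for which $\chi_c$ is not identically zero on $[T]$. A *chain* $\pi$ is a descending path from a top cell, and $w_\pi$ is its weight.

Along each chain, start with the zero plan and apply Refine at successive cells, using the attached trees. All chains through a cell share its tree. A chain ending at $(0,t)$ produces a point $o_\pi$. The *correction* is

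$$d_t=\sum_{\pi\text{ ending at }(0,t)}w_\pi o_\pi. \tag{4}$$

It is available at time $t$ and vanishes outside $[T]$. The chains ending at any cell have total weight at most $1$, with equality at $(0,t)$ for $t\in[T]$.

### C. Receding Horizon Multigrid

RHMG constructs policies $x^0=0,x^1,\dots,x^K$ in $K$ passes. Put

$$\psi^0=\nabla g(0),\qquad \psi^i=\nabla g(\Phi x^i)-\nabla g(\Phi x^{i-1}),$$

with gradients taken stage by stage. Let $\Phi^{(h)}=\sum_{s=0}^h\Phi^{(h)}_sz^s$ be $P$ times the Taylor polynomial of $1/q$ of degree $h-\deg P$. Let the constant $M\ge\max\{8,m+1,\deg P\}$ be a sufficiently large power of two.

> **Algorithm 2** Receding Horizon Multigrid
>
> **for** $k=1,\dots,K$ **do**
>
> I) *Estimate the gradient.* At time $t\in[T]$, for each $0\le i<k$, put $h=M^{k-i}$. Attach $h$ independent continuations of length $h$, called *probes of type $i$*. Average $\sum_{s=0}^h(\Phi^{(h)}_s)^\top\psi^i_{t+s}$ over them. Let $\gamma_t$ be the sum of these $k$ averages.
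>
> II) *Correct.* Apply (4) to $\phi_t(o)=f_t(x_t^{k-1}+o)+\gamma_t^\top o$, and set $x^k=x^{k-1}+d$.
>
> **Output:** $u_t=(\Phi x^K)_t$ at time $t$.

After each step, we regard the samples attached at time $t$ as part of the observation at time $t$. Later steps simulate this enlarged process, so each new node receives its own attachments from the earlier steps. Attachments are drawn with fresh randomness and do not change the conditional law of the earlier process's future. Hence a simulated continuation of $x^i$ has exactly the conditional law of its real continuation.

This defines the policy. In the implementation, an attachment at a simulated node is generated only when it is needed, and every computed value is stored.

## V. Performance Guarantee

**Theorem 1.** *Let $G$ be regular and $0<\epsilon\le1/2$. Put*

$$H=\min\{T,\,1+1/\alpha\},\qquad \Gamma=\|u^*\|^2+\|\nabla g(0)\|^2+\alpha\|x^*\|^2 .$$

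*With $L=\lceil m\log_2H\rceil$ and $K=\lceil C\log(1/\epsilon)\rceil$, RHMG satisfies*

$$J(x^K)\le J^*+\epsilon\,\Gamma .$$

*At each stage it uses at most $(H/\epsilon)^C$ samples, proximal steps, gradient evaluations and vector operations.*

We comment on the statement before proving it.

First, suppose that $g_t\ge g_t(0)=0$, as for a switching cost. We may always take $\alpha=0$, and then $\Gamma\le2J^*$. So $J/J^*\le1+2\epsilon$ with $(T/\epsilon)^C$ work.

Second, the exponent does not depend on $n$, on $\alpha$, on the smoothness of $f_t$ or on the process. It is very large, however, and we do not claim that RHMG is practical as stated.

### A. Upper Bound on Cost

Call a process $y$ *admissible* if it is square integrable, supported on $[T]$, and adapted to the observations preceding step II of the current pass. Proximal points are square integrable because $f_t\ge0$ and $J^*<\infty$. By induction, so is everything that RHMG computes.

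**Lemma 3.** *For every admissible $y$, the correction satisfies*

$$\mathbb E\sum_t\phi_t(d_t)+\kappa\|\Phi d\|^2\le\mathbb E\sum_t\phi_t(y_t)+C\big(\|\Phi y\|^2+4^{-L}\|y\|^2\big).$$

*Proof.* Assume that the right side is finite, and take $y_c$ from Lemma 2(c). Let $\mathbb E_c$ denote expectation given the history at time $b(c)$, excluding the trees of this pass. At a level-$0$ cell, define

$$U_c(p)=\phi_t(o)+\tfrac\lambda2|o-p[t]|^2,\qquad Z_c=\phi_t(y_t)+2\lambda|y_t^\circ|^2 .$$

At higher levels, define

$$U_c(p)=\mathbb E_c\Big[\tfrac12\|p^{s_*}-p\|_c^2+\sum_{c'}w_{cc'}U_{c'}(p^{s_*})\Big],$$

$$Z_c=\mathbb E_c\sum_{c'}w_{cc'}\big(Z_{c'}+2\|y_{c'}-y_c\|_{c'}^2\big),$$

with the children evaluated on the real continuation. We claim that the form $\ell$ returned by Refine satisfies

$$U_c(p)\le Z_c+\mathbb E_c\big[\ell(p-y_c)-\tfrac14\|\ell\|_c^2\big]. \tag{5}$$

At level $0$ we have $v\in\partial\phi_t(o)$, so

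$$U_c(p)\le\phi_t(y_t)+\ell(p-y_c)-v^\top y_t^\circ-\frac{|v|^2}{2\lambda}.$$

Now (5) follows from $-v^\top y^\circ_t\le|v|^2/(8\lambda)+2\lambda|y_t^\circ|^2$ and $\|\ell\|_c^2\le|v|^2/\lambda$.

At a higher level, $p^s$ depends only on subtrees with index below $s$. We may therefore evaluate $\mathbb E_cU_{c'}(p^s)$ on the $s$th simulated continuation. Apply (5) there, together with

$$\ell^s_{c'}(y_c-y_{c'})\le\tfrac18\|\ell^s_{c'}\|_{c'}^2+2\|y_{c'}-y_c\|_{c'}^2 .$$

Lemma 2(a) gives $\|\ell^s\|_c^2\le2C_0\sum_{c'}w_{cc'}\|\ell^s_{c'}\|_{c'}^2$. Since $N\ge8C_0$, we obtain

$$U_c(p)\le Z_c+\mathbb E_c\ell(p-y_c)+\frac1N\sum_s\mathbb E_c\Big[\tfrac12\|p^s-p\|_c^2+\ell^s(p^s-p)-\frac{\|\ell^s\|_c^2}{2N}\Big].$$

Identify forms with plans through the inner product at $c$. Then $p^s-p=-(\ell^1+\dots+\ell^{s-1})/(N+s)$. Put $\Lambda_s=\|\ell^1+\dots+\ell^s\|_c^2/(2(N+s))$. Expanding the square shows that the bracket is at most $\Lambda_{s-1}-\Lambda_s$. As $\Lambda_0=0$ and $\Lambda_N=N\|\ell\|_c^2/4$, this proves (5).

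At a top cell, (5) gives $U_c(0)\le Z_c+\|y_c\|_c^2$. Sum over top cells and take expectations. By Lemma 2(c), the resulting right side is at most the right side of the lemma.

For the left side, let $e_c$ be the weighted sum, over chains ending at $c$, of the change made to the plan at $c$. Let $e_t$ be the corresponding sum of $o-p[t]$ at $(0,t)$. Telescoping along chains gives $d_t=e_t+\sum_c\chi_c(t)e_c[t]$. By Jensen's inequality,

$$\sum_{c\text{ top}}\mathbb EU_c(0)\ge\mathbb E\sum_t\phi_t(d_t)+\frac\lambda2\,\mathbb E\Big(|e|_2^2+\sum_c|e_c|_c^2\Big).$$

Lemma 2(b) and $\lambda=2\kappa C_1$ finish the proof. □

**Lemma 4.** *In pass $k$, put $\delta_k=C\sum_{i<k}M^{-(k-i)/2}\|\psi^i\|$. For every admissible $y$, and also for $y=d$,*

$$\big|\langle\gamma,y\rangle-\langle\nabla g(\Phi x^{k-1}),\Phi y\rangle\big|\le\delta_k\|\Phi y\|.$$

*Proof.* Since $\nabla g(\Phi x^{k-1})=\sum_{i<k}\psi^i$, it suffices to treat one type $i$. Put $h=M^{k-i}$.

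The conditional mean of its average contributes $\langle\psi^i,\Phi^{(h)}y\rangle$. The difference $\Phi-\Phi^{(h)}$ is $\Phi$ times a scalar function that is exponentially small in $h$ on the unit circle. So the bias is at most $Ch^{-1/2}\|\psi^i\|\|\Phi y\|$.

Let $\zeta_t$ be the sampling error. The filters $\Phi^{(h)}$ are uniformly bounded on the circle, so $\|\zeta\|^2\le C\|\psi^i\|^2/h$. Moreover, $\zeta_t$ has mean zero given all observations and attachments up to time $t-1$, and these determine $y_t-G(0)(\Phi y)_t$. Hence

$$|\langle\zeta,y\rangle|=|\langle\zeta,G(0)\Phi y\rangle|\le Ch^{-1/2}\|\psi^i\|\|\Phi y\|.\qquad\square$$

*Proof of the cost bound in Theorem 1:* We have $4^{-L}\|y\|^2\le C\|y\|_E^2$. This follows from Lemma 1(c) if $H=T$, and from $4^{-L}\le\alpha$ otherwise.

Combine Lemmas 3 and 4, using smoothness of $g_t$ for $d$ and strong convexity for $y$. Bound the two error terms by $\delta_k\|\Phi\cdot\|\le\frac12\delta_k^2+\frac12\|\Phi\cdot\|^2$. The result is

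$$J(x^k)\le J(x^{k-1}+y)+C_2\|y\|_E^2+\delta_k^2, \tag{6}$$

where $C_2\ge1$ does not depend on $M$.

Put $\Delta_k=J(x^k)-J^*$ and $\rho=1-1/(16C_2)$. We show by induction that $\Delta_k\le4C_2\rho^k\Gamma$ for $k\ge1$. The earlier cases, (2) and the definition of $\Gamma$ give $\|\psi^i\|^2\le C\rho^i\Gamma$ for $i<k$. Thus

$$\delta_k^2\le C\rho^k\Gamma/M\le\rho^{k-1}\Gamma/4$$

once $M$ is large enough.

For $k=1$, take $y=x^*$ in (6), which gives $\Delta_1\le(C_2+\frac14)\Gamma$. For $k\ge2$, take $y=(x^*-x^{k-1})/(4C_2)$. Convexity and (2) give

$$\Delta_k\le\Big(1-\frac1{8C_2}\Big)\Delta_{k-1}+\delta_k^2\le4C_2\rho^k\Gamma.$$

The choice of $K$ now gives the bound. □

### B. Upper Bound on Computation

Simulating the whole previous pass at every node would multiply the work by a power of $H$ per pass. The delay in (3) prevents this: a short simulation never needs a new coarse plan, because that plan would not take effect in time.

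*Proof of the work bound in Theorem 1:* A *request* for $x^k$ at a node of time $t$ *opens* the pass-$k$ trees along its history whose cells have $\chi_c(t)>0$. Opening a tree generates it and the pass-$k$ probes at its leaves. It requests $x^{k-1}$ at the leaves. It also requests $x^i$ and $x^{i-1}$ along the histories of the type-$i$ probes. Requests for passes below $1$ need no work.

*Which trees are opened.* Fix a simulated node $v$, and count $v$ among its own descendants. Let $r_i$ be one plus the greatest distance from $v$ to a descendant where some pass $\ge i$ is requested, or $0$ if there is none. Write $2M=2^\eta$.

By (3), a tree of pass $k'$ and level $j'$, attached at distance $s\ge0$ below $v$, is opened only if $s+2^{j'}\le r_{k'}$. Again by (3), its requests contribute at most

$$(m+1)r_{k'}+M^{k'-i}\le2^{\eta(k'-i)}r_{k'} \tag{7}$$

to $r_i$, for $i<k'$. The only other requests at descendants of $v$ come from the tree or probe that created $v$.

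Suppose $v$ was created in a pass-$k$ tree, on a continuation from a level-$j$ cell to a child. Then no pass $\ge k$ is requested at its descendants. That tree contributes at most $(m+1)2^j+M^{k-i}\le2^{j+\eta(k-i)}$ to $r_i$. Downward induction with (7) gives $r_i\le2^{j+\eta(k-i)}$. So a pass-$i$ tree attached at $v$ is opened only if its level is at most $j+\eta(k-i)$.

If $v$ lies in a pass-$k$ probe, the same conclusion holds with $j=0$, and only passes up to the type of the probe occur.

*Counting.* Let $\mathcal N(k,j)$ be the largest possible number of nodes generated in an opened tree or subtree of pass $k$ and level $j$. We include its probes and, recursively, everything attached to its new nodes. A continuation from level $j$ contains at most $1+(m+1)2^{j-j'}$ decision times of level $j'$. Therefore, for $j\ge1$,

$$\mathcal N(k,j)\le(m+1)N\Big[\mathcal N(k,j-1)+(m+1)2^j+\sum_{1\le i<k}\ \sum_{j'\le j+\eta(k-i)}\big(1+(m+1)2^{j-j'}\big)\mathcal N(i,j')\Big],$$

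$$\mathcal N(k,0)\le\sum_{0\le i<k}M^{2(k-i)}\Big[1+\sum_{1\le i'\le i}\ \sum_{j'\le\eta(k-i')}\mathcal N(i',j')\Big].$$

Put $B=4(m+1)N$. We claim that $\mathcal N(k,j)\le A^kB^j$ for a large constant $A\ge2M^2B^\eta$. Under the induction hypothesis all the sums are geometric. The two right sides are at most $(\frac14+C/A)A^kB^j$ and $(C/A)A^k$, with $C$ independent of $A$. This proves the claim.

At each real stage, open all trees attached to the current node, in increasing order of pass. Trees at earlier real nodes are already open, so at most $CA^KB^L$ new nodes are generated. The $C2^L$ relevant decision times before stage $1$ are handled during stage $1$.

Each $x^k$ is evaluated at most once per node. An evaluation follows at most $(m+1)^{L+1}$ chains, each costing $C((m+1)N)^L$ operations. Inputs are computed recursively from $qu=Px$. The work per stage is thus $\exp(O(K+L))\le(H/\epsilon)^C$. □

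**Remark 1.** *Exact proximal steps are unnecessary. The level-$0$ case of (5) holds whenever $v\in\partial\phi_t(o)$ and $|v-\lambda(p[t]-o)|\le|v|/2$, since then $v^\top(p[t]-o)\ge\frac\lambda2|p[t]-o|^2+\frac3{8\lambda}|v|^2$. For an $l$-smooth cost restricted to a convex set, as in [1], projected gradient descent started at $p[t]$ finds such a pair in $O((2+l)\log(2+l))$ steps.*

## VI. Lower Bound

We now allow any randomized algorithm, with unlimited computation and full access to the cost functions at every node. Only samples are counted.

**Theorem 2.** *Let $G$ be irregular. There is $c_G>0$ such that, for every sufficiently large $T$, there is a family of instances with $n\le T$ and $g_t=\frac12|\cdot|^2$ that has the following property. Any algorithm achieving $J\le2J^*$ on the whole family draws at least $\exp(T^{c_G})$ samples in the worst case.*

The reason is that an irregular plant can store a number cheaply, while changing the number afterwards is expensive. We formalize this as a *register* with period $\tau$ and error $\delta$.

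A register consists of one or two copies of the plant, closed convex constraints on their output at each time, and an interval $I\subseteq[\tau]$. At each time $t\in I\cup(I+\tau)$ it has a *reading* $\theta_t$, a linear function of $x_t$ that the constraints confine to $[0,1]$. We require two properties.

i) The zero trajectory is feasible. So is a finitely supported output that starts at time $1$ or later, has all readings equal to $1$, and has effort $|u|_2^2=\mathcal E\in(0,\infty)$. The last time in its support is the *length* of the register.

ii) Every feasible, finitely supported output of finite effort satisfies

$$\Big|\frac1{|I|}\sum_{t\in I}(\theta_{t+\tau}-\theta_t)\Big|\le\delta\big(1+|u|_2/\sqrt{\mathcal E}\big). \tag{8}$$

**Lemma 5.** *For every $\delta\in(0,1/2]$, an irregular plant has a register with error $\delta$ whose period and length are at most $\delta^{-C}$.*

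The proof is in Appendix C. We use registers to enforce a game modeled on the sum-check protocol [19], with a hidden state protected by secret sharing [20].

*Proof of Theorem 2:* Fix $k\ge2$. Put $r=\lceil2\log_2k\rceil+6$ and $S=1+k(r+1)$, so that $2^r\ge8S$. Take registers with error $\delta=1/(40S^2)$.

*The game.* There are $S$ steps. At step $1$ the state is any $s\in\mathbb F_2^r$. Then come $k$ rounds, each with one extension step and $r$ folding steps.

- In the extension step, $s$ may move to $(s,a)$ for any $a\in\mathbb F_2^r$.
- A folding step reveals a fresh uniform *challenge* $\varrho\in\mathbb F_2^r$. Its only legal move deletes the last bit $b$ of $s$ and replaces $a$ by $a+b\varrho$.

A round therefore ends at $a+Xs\in\mathbb F_2^r$, where the columns of $X$ are its challenges.

An instance specifies a secret initial state $\sigma_1$, and a mask $a$ for each round and each sequence of earlier challenges. Together with the challenges, these determine *true states* $\sigma_1,\dots,\sigma_S$. The process reveals the challenge of step $i$, if there is one, at time $(i-1)\tau+1$. It reveals $\sigma_S$ at time $S\tau+1$, and nothing else.

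*The costs.* Use one register for each step $i$ and each state of that step, delayed by $(i-1)\tau$. Throughout $I$, require the vector of step-$1$ readings to be a probability vector. For $i\ge2$, throughout $I+(i-1)\tau$, require the reading vectors of steps $i-1$ and $i$ to lie jointly in

$$\operatorname{conv}\{(\mathbf 1_\sigma,\mathbf 1_{\sigma'}):\ \sigma\to\sigma'\text{ is legal at step }i\}. \tag{9}$$

At each time in $I+S\tau$, charge $2S\mathcal E(1-\theta_t)/|I|$, where $\theta_t$ is the reading of the step-$S$ register of $\sigma_S$. These constraints and charges define $f_t$.

Any legal play gives a feasible policy, by writing $1$ in the registers of the visited states. Playing the true states shows that $J^*\le S\mathcal E/2$.

*Secrecy.* Choose the secret and all masks independently and uniformly. We claim that, for any set of fewer than $2^k$ complete challenge sequences, the joint law of their final true states given $\sigma_1$ does not depend on $\sigma_1$.

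We induct on the number of rounds, the case of zero rounds being trivial. Group the sequences by their first matrix $X$. Given $\sigma_1$ and the first mask $a$, the groups are independent, and the law of each depends only on $a+X\sigma_1$. All groups except at most one have fewer than $2^{k-1}$ members, so their laws are fixed by induction. For the remaining group, $a+X\sigma_1$ is uniform whatever $\sigma_1$ is. This proves the claim.

Each sample reveals at most one final true state. If an algorithm draws fewer than $2^k$ samples, every possible transcript up to time $\tau$ therefore has the same probability under every secret. Its decisions up to time $\tau$ are independent of $\sigma_1$.

*Cost without the secret.* Suppose such an algorithm has $J\le2J^*\le S\mathcal E$ on every instance. Let $\mu_i$ and $\mu_i'$ be the vectors of step-$i$ readings, averaged over $I+(i-1)\tau$ and $I+i\tau$ respectively. Averaging the cost over instances gives

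$$\mathbb E|u|_2^2\le2S\mathcal E,\qquad \mathbb E\mu'_S(\sigma_S)\ge\tfrac12 .$$

By (8), every entry of every $\mu_i'-\mu_i$ is at most $e=\delta(1+|u|_2/\sqrt{\mathcal E})$ in absolute value, and $\mathbb Ee\le3S\delta$. By convexity, $(\mu'_{i-1},\mu_i)$ lies in (9). By secrecy, $\mathbb E\mu_1(\sigma_1)=2^{-r}$.

At an extension step, $\mu_i(\sigma_i)\le\mu'_{i-1}(\sigma_{i-1})$. At a folding step, $\sigma_i$ has exactly one other predecessor $\tilde\sigma$, so

$$\mu_i(\sigma_i)\le\mu'_{i-1}(\sigma_{i-1})+\mu_{i-1}(\tilde\sigma)+e.$$

The probability vector $\mu_{i-1}$ is fixed before the challenge is revealed. Given the instance and the past, $\tilde\sigma$ is uniform over $2^r$ states. Hence $\mathbb E\mu_{i-1}(\tilde\sigma)\le2^{-r}$. Summing over the steps gives

$$\tfrac12\le\mathbb E\mu'_S(\sigma_S)\le S2^{-r}+6S^2\delta\le\tfrac18+\tfrac3{20},$$

a contradiction.

Thus $2^k$ samples are necessary. The horizon and the number of copies are at most $k^C$. For a given $T$, take $k=\lfloor T^{1/C}\rfloor$ and pad with stages that require zero output. □

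## VII. Conclusion

For plants whose inputs act without delay, regularity decides whether the best online policy can be approximated from sampled predictions in polynomial time, uniformly in the number of copies. For regular plants, modest computation loses little on every process, which extends the worst-case message of [1]. For irregular plants, no polynomial number of samples suffices.

Three questions remain. What is the smallest possible exponent in Theorem 1? Where does the boundary lie when the number of copies is fixed? What happens for plants with input delays, under Lipschitz costs?

## Appendix

### A. Proof of Lemma 1

Assume (R1). Near a pole $\bar\omega$ of $G$ on the unit circle, put $s=1-\omega z$. Write $G=\sum_{k\ge1}R_ks^{-k}+(\text{analytic})$, where the sum is finite. Let $V_k$ be the space of constant complex vectors $v$ with $\Phi v=O(s^k)$. These spaces decrease, $V_0$ is the whole space, and $V_k=0$ for $k>m-2$.

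We first show that (R2) holds at $\bar\omega$ if and only if

$$\operatorname{range}R_k\subseteq V_k\quad\text{for all }k\ge1. \tag{10}$$

This is a simple case of Levelt's normal form for Fuchsian systems [21]. Let $\vartheta=s\,d/ds$. Condition (10) makes $\Phi\,\vartheta G$ bounded, which is (R2). Conversely, suppose that $\vartheta G=GF$ with $F$ analytic. Induction shows that $\Phi\,\vartheta^rG$ is analytic for every $r\ge0$. So $\sum_kk^r\Phi R_ks^{-k}$ is bounded for every $r$, and inverting a Vandermonde matrix gives (10). At points of the circle that are not poles of $G$, (R2) is automatic.

Now let $G$ be regular. Let $\Pi_{\omega,\nu}$ be the orthogonal projection onto $V_\nu\cap V_{\nu+1}^\perp$. These projections sum to the identity over $\nu\ge0$. By definition and by (10), both

$$s^{-\nu}\Phi\,\Pi_{\omega,\nu}\qquad\text{and}\qquad s^\nu\,\Pi_{\omega,\nu}G \tag{11}$$

are bounded near $\bar\omega$.

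The modes are the pairs $a=(\omega,\nu)$ with $\nu\ge1$ and $\Pi_{\omega,\nu}\ne0$. By Hermite interpolation, choose $\varphi_a$ so that $\varphi_a-1$ vanishes to order $m$ at $\bar\omega$, and $\varphi_a$ vanishes to order $m$ at the other poles on the circle. By (11), the functions

$$(1-\omega_az)^{-\nu_a}\Phi\Pi_a,\qquad(1-\omega_az)^{\nu_a}\varphi_a\Pi_aG,\qquad\Big(I-\sum_a\varphi_a\Pi_a\Big)G$$

are bounded on the whole circle. Since $(1-\omega z)(\omega^th_t)=\omega^t(Dh)_t$, Parseval's identity gives (a) and (b). Only values on the circle enter, so unstable poles of $G$ play no role.

For (c), the Fourier transform satisfies $|\hat y|^2\le T|y|_2^2$. Arcs around the poles with total normalized length $1/(2T)$ therefore carry at most half of $|y|_2^2$. Outside these arcs, $G$ has norm at most $CT^m$. □

### B. Proof of Lemma 2

By Lemma 1 we may treat one mode at a time. Let $\nu\le m-2$ be its order.

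(a) Newton's interpolation formula shows that, at a level-$j$ cell,

$$|D^rp_a(t)|\le C2^{j(\nu-r-1/2)}|p|_c\qquad\text{whenever }|t-b(c)|\le C2^j. \tag{12}$$

Taking $t=b(c')$ proves (a).

(b) Put $h_j=\sum_c\chi_c\,(e_c)_a$ and $E_j=\sum_c|e_c|_c^2$, with both sums over level $j$. For $r\le m-1$,

$$D^r\,2^jB_j=2^{-jr}(1-z^{2^j})^r\cdot2^j\Big(2^{-j}\sum_{s<2^j}z^s\Big)^{m-r},$$

so $|D^r\chi_c(t)|\le C2^{-jr}$. The supports have length $O(2^j)$ and bounded overlap. The discrete product rule and (12) give

$$|D^rh_j|_2^2\le C4^{j(\nu-r)}E_j\qquad(0\le r\le\nu+1).$$

For $j\le j'$, summation by parts bounds the absolute inner product of $D^\nu h_j$ and $D^\nu h_{j'}$ by

$$|D^{\nu-1}h_j|_2\,|D^{\nu+1}h_{j'}|_2\le C2^{j-j'}\sqrt{E_jE_{j'}}.$$

Hence $|D^\nu\sum_jh_j|_2^2\le C\sum_jE_j$. Lemma 1(a) and the boundedness of $\Phi$ on the circle give (b).

(c) Put $h=y^a$ and $h^j=F_jh$, where $F_j=1-(1-B_j)^m$. These filters are causal, and $F_0=1$. For $c$ of level $j$, let $(y_c)_a$ be the polynomial of degree at most $\nu$ that agrees with $h^j$ at $b(c),b(c)-1,\dots,b(c)-\nu$. This gives the required causality and the identity at level $0$.

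Let $c'$ be a child of $c$, and write $b=b(c)$ and $b'=b(c')$. For $r\le\nu$, repeated summation from $b$ gives

$$|D^r(y_{c'}-y_c)_a(b')|\le|D^r(h^{j-1}-h^j)(b')|+(b'-b)^{\nu-r}\sum_{b<t\le b'}|D^{\nu+1}h^j_t|.$$

Also, any sequence $v$ satisfies

$$2^j\sum_b|v_b|^2\le2|v|_2^2+2\cdot4^j|Dv|_2^2 \tag{13}$$

when $b$ runs over a grid of spacing $2^j$. The parents of level $j$ therefore contribute at most

$$C\sum_{r=0}^{\nu+1}4^{j(r-\nu)}|D^r(F_{j-1}-F_j)h|_2^2+C4^j|D^{\nu+1}F_jh|_2^2 . \tag{14}$$

On the unit circle, put $\sigma=2^j|1-z|$. Then $|1-B_j|\le m\sigma$ and $|B_j|\le\min\{1,(2/\sigma)^m\}$. Consequently

$$|1-F_j|\le C\sigma^m,\qquad|F_j|\le C\min\{1,\sigma^{-m}\}.$$

By Parseval's identity, (14) is at most the integral of $C\min\{\sigma^2,\sigma^{-2}\}\,|\widehat{D^\nu h}|^2$. The sum of these minima over $j$ is bounded uniformly in $z$. All levels together thus contribute at most $C|D^\nu h|_2^2$.

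Finally, (13) and the bound on $F_L$ show that the level-$L$ terms contribute at most

$$C\sum_{r=0}^{\nu+1}4^{L(r-\nu)}|D^rF_Lh|_2^2\le C4^{-L\nu}|h|_2^2 .$$

Lemma 1(b) completes the proof. □

### C. Proof of Lemma 5

*Case 1: (R1) fails.* Let $\mathcal M$ be the space of finitely supported outputs of one copy that are produced by square-summable inputs. Call an element of $\mathcal M$ *separable* if its restriction to each single time also lies in $\mathcal M$. Separable elements form a subspace.

Some element of $\mathcal M$ is not separable. To see this, let $q_G$ be a common denominator of $G$ with $q_G(0)=1$. The columns of $q_GG$, started at time $1$, lie in $\mathcal M$. If they were separable, we would have $G\Psi=G(0)$ for a power series $\Psi$ with square-summable coefficients. Injectivity gives $\Psi(0)=I$, so $G=G(0)\Psi^{-1}$. Since no output is redundant, $G(0)$ is square. Then $G^{-1}=\Psi G(0)^{-1}$ is rational with square-summable coefficients, which implies (R1).

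Choose a nonseparable $v\in\mathcal M$ with support of smallest size. Its support has at least two points. Since $G(0)$ is injective, an output starts exactly when its input does. We may therefore shift $v$ so that its first and last support points are $1$ and $1+\tau$.

Impose the constraints $x_t=\theta_tv_t$ with $\theta_t\in[0,1]$, and take $I=\{1\}$. Suppose a feasible $x\in\mathcal M$ had $\theta_1\ne\theta_{1+\tau}$. Then $x-\theta_1v$ and $x-\theta_{1+\tau}v$ would have smaller support than $v$, and so would be separable. Their difference is a nonzero multiple of $v$, a contradiction. This register has error $0$ and constant length.

*Case 2: (R1) holds and (R2) fails at $\bar\omega$.* We use the notation of Appendix A, and treat two real copies as one complex copy.

Let $K$ be the largest index for which (10) fails. Then $\Phi\sum_{k=1}^KR_ks^{-k}$ is bounded near $\bar\omega$. Choose a vector $e$ with $v=R_Ke\notin V_K$, and put

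$$\tilde v(z)=\sum_{k=1}^KR_ke\,s^{K-k}.$$

Then $\tilde v(\bar\omega)=v$ and $\Phi\tilde v=O(s^K)$, while $\Phi v$ vanishes to an exact order $\nu$ with $1\le\nu<K$.

Let $Q$ be a large multiple of $4$, and put $\tau=Q^{\nu+1}$ and $I=(3\tau/4,\tau]\cap\mathbb Z$. The only constraints are

$$x_t=\theta_t\,\omega^tv,\quad\theta_t\in[0,1],\qquad\text{for }\tau/2\le t\le Q\tau. \tag{15}$$

Let $h$ rise from $0$ to $1$ along a rescaled smooth profile during $[1,\tau/4]$. It stays at $1$ through time $Q\tau$ and then returns to $0$ in the same way. The output $\tilde v(z)(\omega^th_t)$ satisfies (15) with $\theta_t=1$. Its effort is

$$\mathcal E\le C|D^Kh|_2^2\le C\tau^{-2\nu-1}. \tag{16}$$

Now take any feasible trajectory. Some coordinate of $P(z)v$ equals $s^\nu\pi(\omega z)$ for a polynomial $\pi$ with $\pi(1)\ne0$. Put $\tilde\theta=\pi(z)\theta/\pi(1)$. On $[3\tau/4,Q\tau]$ this sequence is bounded by $C$. The identity $Px=qu$ bounds the $\ell^2$ norm of $D^\nu\tilde\theta$ on that interval by $C|u|_2$.

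Summing $\nu$ times shows that $\tilde\theta$ lies within $\varepsilon_0=C(Q\tau)^{\nu-1/2}|u|_2$ of a polynomial of degree less than $\nu$ there. This polynomial is bounded by $C+\varepsilon_0$ at the integers of the interval. By Lagrange interpolation at $\nu$ well-spaced integers, it changes by at most $C(1+\varepsilon_0)/Q$ over $\tau$ steps.

The averages of $\theta$ and $\tilde\theta$ over $I$ differ by $O(1/\tau)$, and likewise over $I+\tau$. Using (16), the left side of (8) is therefore at most

$$\frac CQ+C(Q\tau)^{\nu-1/2}|u|_2\le\frac CQ+\frac{CQ^{\nu}}\tau\cdot\frac{|u|_2}{\sqrt{\mathcal E}}\le\frac CQ\Big(1+\frac{|u|_2}{\sqrt{\mathcal E}}\Big).$$

Taking $Q$ of order $1/\delta$ proves the lemma. □
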